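# A Deviation Tolerance Threshold for Approximating the Refueling Station Location Problem with Routing under Gravity Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The refueling station location problem with routing (RSLP-R) asks for $p$ stations that serve as much vehicle flow as possible, given the vehicle range and the drivers' tolerance for detours. We show that its approximability changes abruptly at a tolerance of 100%. We consider undirected $n$-node networks with one vehicle type, road segments no longer than the range, and a bounded number of cities within half the range of any node. Flows between all pairs of cities follow a gravity model with at most polynomial distance decay.

For every fixed tolerance above 100%, we give a polynomial-time $O(n^{\varepsilon})$-approximation for every fixed $\varepsilon>0$, and a polylogarithmic approximation with $O(p)$ stations. For every fixed tolerance below 100%, approximation within $n^{c}$ is NP-hard for some $c>0$, even with any fixed multiple of the budget. On planar networks, both algorithmic guarantees hold for every fixed positive tolerance. Finally, when each demand has its own range and length bound, the ratio obtained by serving a single demand is essentially the best possible unless P = NP.

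## 1. Introduction

This paper studies how closely an efficient algorithm can approach the optimum of the refueling station location problem with routing (RSLP-R). Vehicles of limited range travel between origin-destination (OD) pairs. A trip is served if it can be completed, refueling at open stations, on a route whose length the driver accepts. A planner opens $p$ stations so as to serve the largest flow.

Kuby and Lim (2005) introduced the problem with fixed paths, and Kim and Kuby (2012) allowed drivers to deviate. Exact methods include the branch-and-price algorithm of Yıldız, Arslan, and Karaşan (2016) and the branch-and-cut algorithm of Arslan et al. (2019), whose model we adopt. Nordlund, Tassiulas, and Lange (2023) add station capacities, and Sugishita, Carvalho, and Atallah (2024) compare the strength of formulations. The fixed-path problem is strongly NP-hard (de Vries and Duijzer 2017), and heuristics are available (Kim and Kuby 2013). We know of no earlier nontrivial approximation guarantee, and no polynomial inapproximability result, for the maximum covering RSLP-R.

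Our question comes from the case study of Arslan et al. (2019). They generate flows by the gravity model of Hodgson (1990), express the tolerance as a percentage of the shortest distance, and observe that far more flow is lost to limited range than to limited tolerance. It is natural to ask when gravity flows and a percentage tolerance make the problem tractable, and when the tolerance can be ignored at little cost.

The closest approximation results concern network design. Bateni and Hajiaghayi (2012) exploit product-form demands in Euclidean Steiner forest problems without length bounds. Chekuri and Jain (2026) and Hershkowitz et al. (2026) obtain polylogarithmic approximations for planar length-constrained network design. They minimize the cost of serving all demands and allow the length bounds to be exceeded. Here the objective is coverage under a budget, and neither the range nor the tolerance may be exceeded.

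For the gravity instances defined in Section 2, we show that the answer depends on whether drivers accept twice the shortest distance. Above this level, routes through hubs come within a polylogarithmic factor of the optimum for drivers with unlimited tolerance, using $O(p)$ stations. This requires that few cities lie within half the range of any node. Below this level, even a small power of $n$ is an NP-hard approximation ratio. On planar networks, the algorithm needs only a fixed positive tolerance.

Both proofs use known tools. The factor two for routing through a hub goes back to Wong (1980). Our single-origin subroutine adapts the recursive greedy method of Charikar et al. (1999); see Ghuge and Nagarajan (2022) for budgeted versions. The lower bound amplifies a constant gap by expander walks, as in Alon et al. (1995) and Dinur (2007). It uses large girth to exclude alternative routes, as Dinitz, Kortsarz, and Raz (2016) do for spanners.

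Section 2 states the results, Section 3 presents the algorithm, and Section 4 gives the reductions.

## 2. Definitions and Main Results

Let $G=(N,E)$ be a connected undirected road network with $n$ nodes, positive rational edge lengths and shortest path distances $\delta_{ij}$. Every node is a candidate site, and we assume $1\le p\le n$. For a vehicle of range $r$, a *route* from $o$ to $d$ is a sequence of stations $v_1,\dots,v_k$, $k\ge1$, with

$$\delta_{ov_1}\le r/2,\qquad \delta_{v_iv_{i+1}}\le r\quad(1\le i<k),\qquad \delta_{v_kd}\le r/2 .$$

Its length is the sum of these distances. This is the half-tank rule of Arslan et al. (2019). A demand is *served* if it has a route within its length bound.

Fix a positive nonincreasing function $g$, computable in polynomial time, such that $g(2x)\ge 2^{-\gamma}g(x)$ for some constant $\gamma\ge0$. The standard example is $g(x)=x^{-2}$.

**Definition 1.** A *gravity instance with tolerance* $\tau$ has a single range $r$, no edge longer than $r$, and a population $w_i\ge0$ at each node. Nodes of positive population are *cities*. Every unordered pair $\{o,d\}$ of distinct cities is a demand, with flow $f_{od}=w_ow_d\,g(\delta_{od})$ and length bound $(1+\tau)\delta_{od}$.

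Let $\kappa$ be the largest number of cities within distance $r/2$ of one node. In particular, $\kappa=1$ if cities are more than $r$ apart. Let $\mathrm{OPT}_\tau$ be the optimal flow with $p$ stations, and let $\mathrm{OPT}_\infty\ge \mathrm{OPT}_\tau$ be the optimum without length bounds. The tolerance is a fixed rational number, and hidden constants may depend on all fixed parameters.

**THEOREM 1.** *Consider gravity instances with a fixed tolerance $\tau>1$, or gravity instances on planar networks with a fixed tolerance $\tau>0$.*

*(a) For every fixed $\varepsilon>0$, a polynomial-time algorithm opens at most $p$ stations and serves flow $\Omega\big(\mathrm{OPT}_\tau/(\kappa^2n^{\varepsilon})\big)$.*

*(b) A polynomial-time algorithm opens $O(p)$ stations and serves, within tolerance $\tau$, flow $\Omega\big(\mathrm{OPT}_\infty/(\kappa^2\log^{\gamma+4}n)\big)$. For a suitable constant $C_0$, it needs only $p$ stations whenever $p\ge C_0(1+\mathrm{diam}(G)/r)\log n$.*

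**THEOREM 2.** *For every $C\ge1$ there is $c>0$ such that the following holds for every fixed $g$ and every fixed $\tau\in[0,1)$. Unless P = NP, no polynomial-time algorithm opens at most $Cp$ stations and serves flow at least $n^{-c}\,\mathrm{OPT}_\tau$ on all gravity instances with $\kappa=1$ and unit city populations.*

A small example explains the value $\tau=1$. Join every two of $k$ cities by a private road consisting of two edges of length $r$. If $\tau\ge1$, then $2k-1$ stations serve all pairs through one hub. If $\tau<1$, every served pair needs its own midpoint station. The example separates the optimal values. Theorems 1 and 2 show that the same tolerance separates what can be computed.

Arslan et al. (2019) also allow each demand in the demand set $Q$ to have its own range and length bound. Serving the largest demand that can be served on its own gives a $|Q|$-approximation, and such a demand is found by hop-bounded shortest path computations. This is essentially optimal.

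**THEOREM 3.** *With demand-specific ranges and length bounds, the RSLP-R is NP-hard to approximate within $|Q|^{1-\varepsilon}$ for every fixed $\varepsilon>0$. This holds for unit flows between a single OD pair in a series-parallel network.*

Propositions 1 through 7 below are proved in the Appendix.

## 3. Approximation Algorithm

### 3.1. Serving a Set of Cities

The *weight* of a pair $\{o,d\}$ is $w_ow_d$. For a set $Z$ of cities, let $\Pi(Z)$ be the total weight of its pairs. If $a$ is a most populous city of $Z$, then

$$\tfrac12\,w(Z)\,w(Z\setminus a)\ \le\ \Pi(Z)\ \le\ w(Z)\,w(Z\setminus a).\tag{1}$$

The first inequality follows from $2\Pi(Z)=w(Z)^2-\sum_{i\in Z}w_i^2$. The second follows from $\Pi(Z)\le w_aw(Z\setminus a)+w(Z\setminus a)^2/2$.

Define the metric $\delta'_{ij}=1+\delta_{ij}/r$ for $i\ne j$, and let $\mathrm{cost}(Z)$ be the length of a minimum spanning tree of $Z$ under $\delta'$. Any two cities of $Z$ are within road distance $r\cdot\mathrm{cost}(Z)$.

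**PROPOSITION 1.** *Let $H$ be a connected subgraph of $G$ of total length $\ell$, let $Z$ be a nonempty set of its nodes, and let $0<\eta\le1$. In polynomial time one can open $O(|Z|+\ell/(\eta r))$ stations so that any two nodes of $Z$ have a route of length at most $1+\eta$ times their distance in $H$.*

The next proposition is the only place where the threshold enters the algorithm.

**PROPOSITION 2.** *Under the hypotheses of Theorem 1, there is a constant $C_1\ge1$ such that, for any set $Z$ of cities, either of the following can be achieved in polynomial time with at most $C_1\,\mathrm{cost}(Z)$ stations:*

*(i) serving pairs of $Z$ of total weight at least $\Pi(Z)/3$;*

*(ii) serving all pairs of $Z$ that contain a prescribed city.*

### 3.2. Selecting the Cities

We use the following result of Johnson, Minkoff, and Phillips (2000). Given a graph with edge lengths and node prizes, and a bound $b$, one can find in polynomial time a tree of length at most $b$ with at least one sixth of the largest prize of any such tree. We call this the *budgeted tree algorithm*.

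**PROPOSITION 3.** *Given a set $U$ of cities and a bound $b$, one can find in polynomial time $Z\subseteq U$ with $\mathrm{cost}(Z)\le2b$ and $\Pi(Z)\ge\Pi(Z^*)/72$ for every $Z^*\subseteq U$ of cost at most $b$.*

To treat different regions separately, we use a sparse cover in the sense of Awerbuch and Peleg (1990).

**PROPOSITION 4.** *For every $R>0$, one can construct in polynomial time $O(\log n)$ families of node sets, called clusters, with the following properties. The clusters of each family are disjoint. Every cluster has diameter at most $(4\log_2n+2)R$ under $\delta$. Every ball of radius $R$ lies in some cluster.*

A trip may use almost the whole budget and almost the whole tolerance. Such trips are handled by a subroutine that needs no slack in either.

**PROPOSITION 5.** *For every fixed $\varepsilon>0$ and any city $a$, the largest flow of pairs containing $a$ that $p$ stations can serve can be approximated within $O(p^\varepsilon)$ in polynomial time, using at most $p$ stations.*

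### 3.3. Proof of Theorem 1

The algorithm builds polynomially many candidate solutions and returns the best. We describe the candidates as they arise in the analysis.

Let $X^*$ attain $\mathrm{OPT}_\tau$ in part (a), and $\mathrm{OPT}_\infty$ in part (b). Every pair served by $X^*$ has $\delta_{od}\le pr$. Divide these pairs into the *short* pairs, with $\delta_{od}\le r/2$, and the classes

$$Q_D=\{\{o,d\}\text{ served by }X^*:\ Dr/2<\delta_{od}\le Dr\},\qquad D=1,2,4,\dots,\quad D<2p .$$

One of these groups carries an $\Omega(1/\log n)$ share of the optimum. It suffices to compete with that group.

*Short pairs.* A station at a city $o$ serves, without detour, every pair $\{o,d\}$ with $\delta_{od}\le r/2$. Rank the cities by the total flow of these pairs and open the first $p$. The pairs served by $X^*$ involve at most $\kappa p$ cities, and each pair is counted at most twice in the ranking. This candidate therefore serves an $\Omega(1/\kappa)$ share of the short flow of $X^*$.

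Now fix a nonempty class $Q_D$, and let $\Pi_D$ be its total weight. Its flow is at most $g(Dr/2)\Pi_D$. By the assumption on $g$,

$$g(x)=\Omega\big(g(Dr/2)/\log^\gamma n\big)\qquad\text{whenever }x=O(Dr\log n).\tag{2}$$

**PROPOSITION 6.** *For every $b>0$, the cities occurring in $Q_D$ can be partitioned into at most $8\kappa p/b+2p/D$ blocks, each of cost at most $b$.*

Put
$$\Delta=(8\lceil\log_2n\rceil+6)D,\qquad k=\lfloor p/(2C_1\Delta)\rfloor .$$

*Case 1: $k\ge2$.* Apply Proposition 4 with $R=2Dr$. For every cluster $U$ and every $j\in\{0,\dots,k\}$, apply Proposition 3 to the cities of $U$ with $b=j\Delta$, obtaining a set $Z(U,j)$.

For each family, use dynamic programming to choose integers $j_U$ with $\sum_Uj_U\le k$ that maximize $\sum_U\Pi(Z(U,j_U))$. Equip each chosen set by Proposition 2(i). This gives one candidate per family, with at most $2C_1k\Delta\le p$ stations.

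For the analysis, take the blocks of Proposition 6 with $b=D$. Their number $A$ is at most $10\kappa p/D$, so $k/A=\Omega(1/(\kappa\log n))$. Select $\min(k,A)$ blocks uniformly at random. Since $k\ge2$, both ends of a given pair are selected with probability $\Omega(1/(\kappa\log n)^2)$. Fix a selection that retains this share of $\Pi_D$.

For a retained pair $\{o,d\}$, the blocks of both ends lie within distance $2Dr$ of $o$, and hence in a common cluster. Some family therefore accounts in this way for an $\Omega(1/\log n)$ share of the retained weight.

In that family, let $Z_U^*$ be the union of the $k_U$ selected blocks contained in cluster $U$. Then $\sum_Uk_U\le k$. Each block costs at most $D$, and joining it to another block of $U$ costs at most $1+(8\log_2n+4)D$. Thus $\mathrm{cost}(Z_U^*)\le k_U\Delta$, while

$$\sum_U\Pi(Z_U^*)=\Omega\big(\Pi_D/(\kappa^2\log^3n)\big).$$

By Propositions 2 and 3, the candidate of this family serves a constant fraction of this weight. No pair is counted twice, because the clusters are disjoint. All the counted pairs are at distance $O(Dr\log n)$. By (2), the candidate earns an $\Omega(1/(\kappa^2\log^{\gamma+3}n))$ share of the flow of $Q_D$.

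*Case 2: $k<2$.* Here $p<4C_1\Delta$, so $p/D=O(\log n)$. Take the blocks of Proposition 6 with $b=p/(2C_1)$. Their number is $A=O(\kappa+\log n)$. In each block, call one most populous city the *leader*.

Suppose first that the pairs of $Q_D$ containing no leader have weight at least $\Pi_D/2$. Let $W_i$ be the population of block $i$ without its leader. Then $(\sum_iW_i)^2\ge\Pi_D$. By (1), some block $Z^*$ satisfies
$$\Pi(Z^*)\ge\tfrac12\max_iW_i^2\ge \Pi_D/(2A^2).$$
Apply Proposition 3 to all cities with bound $b$, and then Proposition 2(i). This candidate has at most $p$ stations. It serves weight $\Omega(\Pi_D/A^2)$ among pairs at distance at most $pr=O(Dr\log n)$. By (2), it earns at least the order of the share obtained in Case 1.

Otherwise, the pairs containing some single leader $a$ have weight at least $\Pi_D/(2A)$. They carry an $\Omega(1/A)$ share of the flow of $Q_D$. The algorithm tries every city as $a$.

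For part (a), it applies Proposition 5 and earns an $\Omega(1/(Ap^{\varepsilon}))$ share of the flow of $Q_D$.

For part (b), note that one block contains the other ends of at least a $1/A$ share of the flow of these pairs. This block lies within distance $2pr$ of $a$. Run the budgeted tree algorithm on the cities within that distance, with metric $\delta'$, bound $b$, prize $f_{ad}$ at each $d\ne a$, and prize zero at $a$. Adding $a$ to the result gives a set of cost $O(p)$. By Proposition 2(ii), $O(p)$ stations then earn an $\Omega(1/A^2)$ share of the flow of $Q_D$.

Including the factor $O(\log n)$ for the choice of the group, and adjusting $\varepsilon$, gives both guarantees. Only the last candidate can exceed the budget. If $p\ge C_0(1+\mathrm{diam}(G)/r)\log n$ with $C_0$ large enough, every nonempty class falls under Case 1, and that candidate is omitted. □

## 4. Hardness of Approximation

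We reduce from minimum dominating set in graphs of bounded degree. For every constant $\rho$ there is a constant $B$ such that this problem is NP-hard to approximate within $\rho$ in graphs of maximum degree $B$ (Chlebík and Chlebíková 2008). Fix such a $B$ for $\rho=2C+1$. Let $F$ be an input graph with $m$ vertices, where $m$ may be assumed large, and put $t=\lceil\log_2m\rceil$.

Each trip will pass through $t$ copies of $F$ and will require one specified vertex to be dominated in each. Two difficulties arise. A driver may switch to another vertex at a shared station, and the planner may concentrate the budget on some of the copies. Parts (a) and (b) of the next proposition deal with these in turn.

### 4.1. A Family of Walks

Let $\Gamma$ be a set indexing the copies of $F$, and call the elements of $\Omega=V(F)\times\Gamma$ *states*. Suppose that every state has a set of *successors*. Consider a sequence of states $z_i=(v_i,x_i)$, $1\le i\le t+1$.

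- It is a *walk* if each $z_{i+1}$ is a successor of $z_i$.
- It is a *loose walk* if each $z_{i+1}$ is a successor of $(v_i',x_i)$ for some $v_i'$ at distance at most two from $v_i$ in $F$.

**PROPOSITION 7.** *In polynomial time one can construct $\Gamma$, with $|\Gamma|\le2^{O(t)}$, and give each state exactly $\theta$ successors, where $\theta\ge2$ is a constant, so that the following hold.*

*(a) A loose walk with the same first and last states as a walk coincides with that walk.*

*(b) If $U_1,\dots,U_t\subseteq\Omega$ have densities $\beta_1,\dots,\beta_t$, then the fraction of walks with $z_i\notin U_i$ for all $i\le t$ is at most $\exp(-\sum_i\beta_i/8)$.*

*The constant in the bound on $|\Gamma|$ depends only on $B$.*

There are $|\Omega|\theta^t$ walks. By (a), they have distinct pairs of end states.

### 4.2. The Road Network

Let $r=1$. Every edge will have length in $(1/2,1]$. Two distinct nodes are then within distance one only if they are adjacent, and no node is within distance $1/2$ of another. Consequently $\kappa=1$, and a pair is served exactly when it has a sufficiently short path with a station at every node, including both ends.

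Put
$$h=4(B+1),\qquad \Lambda=t(h+2),\qquad L=\lceil(\Lambda+2)/(1-\tau)\rceil .$$

*The core.* All core edges have length one. For each state $z$, create nodes $\mathrm{in}(i,z)$ for $1\le i\le t+1$ and $\mathrm{out}(i,z)$ for $1\le i\le t$.

For each $i\le t$, $x\in\Gamma$ and $u\in V(F)$, create a path of $h$ nodes, called the *lane* of $u$ in copy $(i,x)$. For each $v$ in the closed neighborhood of $u$, join $\mathrm{in}(i,(v,x))$ to the first node of this lane, and join its last node to $\mathrm{out}(i,(v,x))$. Finally, join $\mathrm{out}(i,z)$ to $\mathrm{in}(i+1,z')$ for every successor $z'$ of $z$.

The core has levels $0,\dots,\Lambda$, and every edge joins consecutive levels. A path of length $\Lambda$ from the first level to the last describes a loose walk.

*The cities.* Partition $\Omega$ into $4L$ classes, each of size at most $|\Omega|/(2L)$. Choose classes $S$ and $T$ such that at least $|\Omega|\theta^t/(16L^2)$ walks start in $S$ and end in $T$.

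To each node $\mathrm{in}(1,z)$ with $z\in S$, and to each node $\mathrm{in}(t+1,z)$ with $z\in T$, attach a private *trunk* of $L$ unit edges that ends at a new city of population one. The trunks add at most $|\Omega|$ nodes. A pair of cities is *special* if it corresponds to the two ends of a walk from $S$ to $T$.

*The direct roads.* Join every two cities by a private road of length

$$\frac{2L+\Lambda}{1+\tau}\quad\text{if the pair is special},\qquad\qquad\frac{2L-1}{1+\tau}\quad\text{otherwise}.$$

A road of length $\ell$ is divided into $\lceil\ell\rceil$ equal edges. Since $\ell>1$, these edges have lengths in $(1/2,1]$ and the road has an interior node.

Split any simple path between two cities at the cities it visits. Each piece is a direct road, or uses two trunks and has length at least $2L$. A path with two or more pieces has length at least

$$\frac{2(2L-1)}{1+\tau}>2L+\Lambda,\tag{3}$$

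by the choice of $L$. This is where $\tau<1$ is needed.

It follows that every direct road is a shortest path. The length bound is therefore $2L+\Lambda$ for special pairs and $2L-1$ for the others. By (3), a pair can be served in only two ways:

1. along its own direct road;
2. if it is special, along its two trunks and a core path of length exactly $\Lambda$.

All distances between cities lie within a factor two of each other, so all flows lie within a factor $2^\gamma$.

### 4.3. Proof of Theorem 2

Let $k$ be the domination number of $F$, so that $m/(B+1)\le k\le m$. Set
$$p=2hkt|\Gamma|.$$

Open all in-nodes, out-nodes and trunk nodes. There are at most $(2t+2)|\Omega|\le hkt|\Gamma|$ of them. In every copy, also open all nodes of the lanes of a minimum dominating set. These at most $p$ stations serve every special pair, and hence at least $|\Omega|\theta^t/(16L^2)$ pairs.

Now let $X$ be any set of at most $Cp$ stations. Call a lane *open* if all its nodes belong to $X$. Each copy yields a dominating set of $F$: take the vertices whose lanes are open, and add the vertices that they do not dominate. Suppose that all these sets have more than $(2C+1)k$ vertices.

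The average number of open lanes per copy is at most $Cp/(ht|\Gamma|)=2Ck$. The average number of undominated vertices is therefore more than $k\ge m/(B+1)$. Let $U_i$ be the set of states $(v,x)$ such that $v$ is not dominated by the open lanes of copy $(i,x)$. The densities of these sets sum to at least $t/(B+1)$.

If a special pair is served through the core, Proposition 7(a) shows that its route visits the states of its own walk. At each of the first $t$ states it enters an open lane, so the walk avoids every $U_i$. Also, at most $Cp$ pairs are served along direct roads. By Proposition 7(b), $X$ serves at most

$$e^{-t/(8B+8)}\,|\Omega|\theta^t+Cp$$

pairs. Since $p\le2ht|\Omega|$ and $L=O(t)$, the ratio of its flow to $\mathrm{OPT}_\tau$ is at most

$$2^\gamma\cdot16L^2\left(e^{-t/(8B+8)}+2Cht\,\theta^{-t}\right)\le e^{-t/(9B+9)}$$

for large $m$.

The network has $O(t|\Omega|^2)$ nodes. For large $m$ we thus have $n\le e^{c't}$, where $c'$ depends only on $B$. With $c=1/((10B+10)c')$, the ratio above is smaller than $n^{-c}$.

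Consequently, any solution with at most $Cp$ stations and flow at least $n^{-c}\,\mathrm{OPT}_\tau$ yields a dominating set of size at most $(2C+1)k$. Trying every possible value of $k$ turns an algorithm for such solutions into a $(2C+1)$-approximation for dominating set. This implies P = NP. □

### 4.4. Multiple Vehicle Types: Proof of Theorem 3

Let $H$ be a graph with vertices $1,\dots,q$ and $M\ge1$ edges. Put $\eta=1/(10q)$ and $W=Mq+1$. Create nodes $z_0,\dots,z_M$.

If the $i$th edge of $H$ is $\{u,v\}$, join $z_{i-1}$ to $z_i$ by two parallel branches, named $u$ and $v$. Branch $u$ has a junction node. For each $j\ne u$, the junction is joined to $z_{i-1}$ by a private two-edge *ramp $j$* with edge lengths $1+j\eta$ and $1-2j\eta$. The junction is joined to $z_i$ by a path of $W$ unit edges. Branch $v$ is built in the same way. The resulting network is series-parallel.

Demand $j$ has unit flow from $z_0$ to $z_M$, range $1+j\eta$ and length bound $M(W+2-j\eta)$. The budget is $p=M+1+M(W+q)$.

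All edge lengths lie in $[0.8,1.1]$, so every node of a route needs a station. Demand $j$ cannot drive a ramp with a larger index, and a ramp with a smaller index makes its route too long. It must therefore use ramp $j$ in every one of the $M$ sections.

Given an independent set of $H$, open $z_0,\dots,z_M$ and, in each section, a whole branch named after a vertex outside the set. This respects the budget and serves all demands of the set.

Conversely, if two adjacent vertices are both served, they use different branches in the section of their common edge. This needs at least $M+1+(M+1)W>p$ stations. Hence the served demands always form an independent set.

The theorem follows because maximum independent set is NP-hard to approximate within $q^{1-\varepsilon}$ (Zuckerman 2007). □

## 5. Conclusions

For gravity instances with bounded $\kappa$, a tolerance of 100% separates two regimes. Above it, the RSLP-R can be approximated within every fixed power of $n$, and with $O(p)$ stations the length bounds cost at most a polylogarithmic factor in coverage. Below it, a polynomial loss is unavoidable unless P = NP. On planar networks, the first regime extends to every fixed positive tolerance, including the levels of 10% to 50% used in computational studies.

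These are worst-case guarantees, and we make no claim about practical performance. We have not settled the case $\tau=1$, or the case $\tau=0$ on planar networks. It would also be interesting to know whether the polylogarithmic factor can be replaced by a constant, and how far the dependence on $\kappa$ can be reduced.

## Appendix. Proofs of Propositions in Sections 3 and 4

**Proof of Proposition 1.** Open the nodes of $Z$ and both ends of every edge of $H$ longer than $r/4$. Also open a maximal set of nodes that are pairwise more than $\eta r/8$ apart in $H$. Since $H$ is connected, this last set has at most $1+16\ell/(\eta r)$ nodes. Every node of $H$ is within $\eta r/8$ of a station.

A path of $H$ between two nodes of $Z$ consists of long edges and of stretches of edges of length at most $r/4$. Each of these parts has stations at both ends. A long edge can be driven directly, because its length is at most $r$.

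Along a stretch, start at one end and repeatedly mark the first node that is at least $r/4$ further on. All gaps are shorter than $r/2$. Replace each interior mark by a station within $\eta r/8$ of it. Consecutive stations are then within distance $r$. Each replacement adds at most $\eta r/4$ to the length, and each mark accounts for at least $r/4$ of the path. □

**Proof of Proposition 2.** We may assume $|Z|\ge2$, so that $|Z|\le2\,\mathrm{cost}(Z)$. Under $\delta$, the set $Z$ has a spanning tree of length at most $r\cdot\mathrm{cost}(Z)$.

Given a root and $\eta>0$, the algorithm of Khuller, Raghavachari, and Young (1995) finds a spanning tree that preserves all distances from the root within a factor $1+\eta$. Its length is at most $1+2/\eta$ times that of a minimum spanning tree. Apply it to $(Z,\delta)$ with root $a$, replace the tree edges by shortest paths of $G$, and apply Proposition 1. With $O(\mathrm{cost}(Z))$ stations, every pair $\{o,d\}$ of $Z$ obtains a route of length at most

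$$(1+\eta)^2(\delta_{oa}+\delta_{ad}).\tag{4}$$

Taking $(1+\eta)^2\le1+\tau$ proves (ii).

For (i), suppose first that $\tau>1$. Call a pair $\{o,d\}$ *good for* $a$ if $\delta_{oa}+\delta_{ad}\le2\delta_{od}$, and let $S(a)$ be the weight of the pairs of $Z$ that are good for $a$. Every pair is good for its own ends. In every triple of distinct cities, a farthest pair is good for the third city. Summing over the pairs and triples of $Z$,

$$\sum_{a\in Z}w_aS(a)\ \ge\sum_{\{o,d\}}(w_o+w_d)w_ow_d+\sum_{\{o,d,a\}}w_ow_dw_a\ \ge\ \frac13\,w(Z)\,\Pi(Z).$$

Hence $S(a)\ge\Pi(Z)/3$ for some $a$. If $2(1+\eta)^2\le1+\tau$, then (4) serves all pairs that are good for this $a$.

Now suppose that $G$ is planar. Given terminals connected by a tree of length $\ell$, the algorithm of Klein (2006) finds a subgraph of length $O(\eta^{-4}\ell)$ that preserves all distances between terminals within a factor $1+\eta$. Apply it to $Z$, and then apply Proposition 1. If $(1+\eta)^2\le1+\tau$, all pairs of $Z$ are served. □

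**Proof of Proposition 3.** Try every city of $U$ as the most populous city $a$ of $Z^*$. Keep only the cities of $U$ with population at most $w_a$ and $\delta'$-distance at most $b$ from $a$. They include $Z^*$.

Run the budgeted tree algorithm under $\delta'$, with prize zero at $a$ and prize $w_i$ elsewhere. Let $Z$ consist of $a$ and the nodes of the resulting tree. Then $\mathrm{cost}(Z)\le2b$ and $w(Z\setminus a)\ge w(Z^*\setminus a)/6$. Since $a$ is most populous in both sets, (1) gives $\Pi(Z)\ge\Pi(Z^*)/72$. □

**Proof of Proposition 4.** Write $B(v,\rho)$ for the ball of radius $\rho$ around $v$. To build one family, let $U$ be the set of nodes whose balls of radius $R$ are not yet contained in a cluster. Pick $v\in U$, and take the least nonnegative multiple $\rho$ of $2R$ with
$$|U\cap B(v,\rho+2R)|\le2\,|U\cap B(v,\rho)|.$$
Then $\rho\le2R\log_2n$.

Form a cluster as the union of the balls of radius $R$ around the nodes of $U\cap B(v,\rho)$. Delete $B(v,\rho+2R)$ from $U$ and repeat until $U$ is empty. The clusters obtained are disjoint and have diameter at most $2\rho+2R$. They contain the balls of at least half of the original set $U$. Thus $1+\log_2n$ families suffice. □

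**Proof of Proposition 5.** Following MirHassani and Ebrazi (2013), form a digraph on $N\cup\{s\}$. It has an arc $(s,v)$ of length $\delta_{av}$ when $\delta_{av}\le r/2$, and an arc $(u,v)$ of length $\delta_{uv}$ when $\delta_{uv}\le r$. Let $\mathrm{dist}_j(u,v)$ be the least length of a path from $u$ to $v$ with at most $j$ arcs.

A *label* $(v,\ell)$ with $v\in N$ *covers* a city $d\ne a$ if $\delta_{vd}\le r/2$ and $\ell+\delta_{vd}\le(1+\tau)\delta_{ad}$. Labels at $s$ cover nothing. A label is *realized* if there is a path of length at most $\ell$ from $s$ to $v$ with stations at all nodes other than $s$. Realized labels serve the cities they cover. The *value* of a set of cities is their total flow to $a$.

Put $I=\lceil3/\varepsilon\rceil$ and $q=\lceil p^{1/I}\rceil$. We define a procedure $\mathrm{Grow}(i,u,\ell)$, which counts only cities that are uncovered when it is called.

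- For $i=0$, it returns the label $(u,\ell)$.
- For $i\ge1$, it performs $2q$ rounds. In each round it evaluates $\mathrm{Grow}(i-1,v,\ell+\mathrm{dist}_{q^i}(u,v))$ for every $v$ for which this distance is finite. It keeps the result of largest new value and opens the corresponding path from $u$ to $v$.

If $(u,\ell)$ is realized, so are all returned labels. The number of stations opened is at most
$$\sigma_i=(2^{i+1}-2)\,q^{i+1},$$
since $\sigma_0=0$ and $\sigma_i=2q(q^i+\sigma_{i-1})$. For $i\le I$, the running time is polynomial.

*Claim.* Consider an arborescence rooted at $u$ with at most $q^i$ nodes. Label each node with $\ell$ plus its distance from $u$ in the arborescence. If these labels cover new value $V$, then $\mathrm{Grow}(i,u,\ell)$ covers new value $V'\ge V/(i+1)$.

The claim is clear for $i=0$. For $i\ge1$, cut a depth-first tour into at most $2q$ segments of at most $q^{i-1}$ node visits. Each segment spans a subarborescence. Its root $v$ is at most $q^i$ arcs from $u$, so the label that the procedure tries at $v$ is no larger than the label in the arborescence.

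In every round, some segment still covers new value at least $(V-V')/(2q)$. By induction, the round gains at least $1/i$ of this amount. Summing over the rounds gives $V'\ge(V-V')/i$, which proves the claim.

The algorithm tries every $i\le I$ with $\sigma_i\le p$, and every node $u$, including $s$, for which $\mathrm{dist}_{p-\sigma_i}(s,u)$ is finite. It opens a path attaining this distance and calls $\mathrm{Grow}(i,u,\mathrm{dist}_{p-\sigma_i}(s,u))$. Every trial respects the budget.

Let $T$ be a shortest path arborescence from $s$ on the reachable stations of an optimal solution. Traverse $T$ depth first so as to finish at a node of largest hop depth. This takes at most $2p$ steps.

Suppose that $v$ is visited when $j$ steps remain. At least $j/2$ of the remaining steps go down, and each of these reaches a new node. Hence the hop depth of $v$ is at most $p-j/2$.

Cut the traversal into segments, starting from its end. If $j$ steps remain at the last unassigned visit, choose the largest $i\le I$ with $\sigma_i\le j/2$, and take the last $q^i$ unassigned visits, or all of them if fewer remain. Here
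$$q^i\ge\max\{1,\ j/(2^{I+2}q^2)\},$$
so there are $O(2^Iq^2\log(2p))$ segments.

Each segment spans a subarborescence with at most $q^i$ nodes, whose root has hop depth at most $p-\sigma_i$. Applying the claim to the most valuable segment gives the ratio $O(I\,2^Iq^2\log(2p))=O(p^\varepsilon)$. □

**Proof of Proposition 6.** Join two stations of $X^*$ if they are within distance $r$. A component that contains a route for a pair of $Q_D$ has more than $D/2$ stations. There are thus at most $2p/D$ such components.

Take a spanning tree of each, and attach each city occurring in $Q_D$ to a station of one of these trees within distance $r/2$. The resulting forest has at most $2\kappa p$ edges, each of $\delta'$-length at most two.

Doubling and shortcutting gives, for each tree, a path through its cities. These paths have total $\delta'$-length at most $8\kappa p$. Cut each greedily into maximal subpaths of length at most $b$. Every subpath except the last, together with the edge that follows it, has length greater than $b$. The bound follows. □

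**Proof of Proposition 7.** We use two known constructions.

First, for some absolute constant $\nu$ and every $m$, one can construct in polynomial time a $\nu$-regular multigraph $Y$ on $m$ vertices whose normalized nontrivial eigenvalues have absolute value at most $0.1$. It suffices to add loops to the expanders used by Dinur (2007) and take a constant power. We identify the vertex set of $Y$ with $V(F)$.

Second, for every prime $q\equiv1\pmod{20}$, Lubotzky, Phillips, and Sarnak (1988) give a generating set $\Sigma=\{a^{\pm1},b^{\pm1},c^{\pm1}\}$ of $\mathrm{PSL}_2(q)$ whose Cayley graph has girth at least $2\log_5q$. Its normalized nontrivial eigenvalues have absolute value at most $2\sqrt5/6<0.75$.

Color $V(F)$ with $K=B^2+1$ colors so that distinct vertices within distance two receive different colors. For $e\in\{1,\dots,\nu\}$, let $j(v,e)\in\{1,\dots,K\nu\}$ encode the pair consisting of the color of $v$ and $e$.

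Choose $q$ between $5^{t(K\nu+5)}$ and twice this number. Such a prime exists for large $m$ by the prime number theorem for arithmetic progressions. Put $\Gamma=\mathrm{PSL}_2(q)$. The successors of $(v,x)$ are

$$\big(\text{the $e$th neighbor of $v$ in $Y$},\ \ x\,b^2a^{j(v,e)}b^2s\big),\qquad 1\le e\le\nu,\quad s\in\Sigma .$$

*Part (a).* In the free group on $a,b,c$, the product $\prod_{i=1}^tb^2a^{j_i}b^2s_i$ determines all $j_i$ and $s_i$. To see this, multiply on the right by $b^2$ to obtain

$$b^2\,a^{j_1}(b^2s_1b^2)\,a^{j_2}(b^2s_2b^2)\cdots a^{j_t}(b^2s_tb^2).$$

Each bracket reduces to $b^3$ or $b^5$, or is already reduced, and no other cancellation occurs. The reduced word can be decoded from left to right. After each power $a^{j_i}$, the run of letters $b$ has length three, five or two. In the last case, the next letter is $s_i$.

The products have length at most $t(K\nu+5)$, which is less than half the girth. Distinct products therefore remain distinct in $\Gamma$. In particular, every state has exactly $\theta=6\nu$ successors.

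If a loose walk and a walk have the same end states, they thus use the same $j_i$ and $s_i$. Suppose that they agree at $z_i$. Then $v_i'$ has the color of $v_i$ and lies within distance two of it, so $v_i'=v_i$. The two sequences also use the same $e$, and hence agree at $z_{i+1}$. Induction proves (a).

*Part (b).* We use a decomposition in the style of Reingold, Vadhan, and Wigderson (2002), followed by the usual estimate for expander walks. Let $\mathcal A$ be the operator that averages a function on $\Omega$ over successors. Norms and inner products refer to the uniform distribution.

Write $\mathcal A=\mathcal A_1\mathcal A_2$, where $\mathcal A_2$ averages over $s$ and $\mathcal A_1$ averages over $e$. Both operators are doubly stochastic.

A function $\phi$ of mean zero splits orthogonally as $\phi_1+\phi_2$, where $\phi_1$ depends only on $v$ and $\phi_2$ has mean zero for every fixed $v$. The operator $\mathcal A$ acts on $\phi_1$ as $Y$ does, while $\|\mathcal A_2\phi_2\|\le0.75\|\phi_2\|$. Hence $\|\mathcal A\phi\|\le0.85\|\phi\|$. This also shows that the bipartite successor graph, and with it the network of Section 4.2, is connected.

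Let $\mathcal P_i$ set a function to zero on $U_i$. For any function $\psi$, the mean $\mu$ of $\mathcal P_i\psi$ satisfies $\mu^2\le(1-\beta_i)\|\psi\|^2$ by the Cauchy–Schwarz inequality. Therefore

$$\|\mathcal A\mathcal P_i\psi\|^2\le\mu^2+0.85^2\big(\|\psi\|^2-\mu^2\big)\le(1-\beta_i/4)\,\|\psi\|^2 .$$

The fraction of walks that avoid all the sets $U_i$ is

$$\langle\mathbf 1,\ \mathcal A\mathcal P_1\,\mathcal A\mathcal P_2\cdots\mathcal A\mathcal P_t\mathbf 1\rangle\le\prod_{i=1}^t(1-\beta_i/4)^{1/2}\le\exp\Big(-\sum_i\beta_i/8\Big).\qquad\square$$
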